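\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\post}{\Pi_n^{\mathcal{H}_n}}

\begin{document}

\title{A necessary and sufficient condition for posterior concentration
rates in semi-Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the posterior distribution of a semi-Markov kernel on a general state
space, given one trajectory. The known general theorems on rates in an
integrated Hellinger distance assume uniform lower and upper bounds on the
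embedded chain of every kernel in the model. We identify the condition on the
true chain that should replace them. Let $b_\mu(n)$ be the largest $\mu$-mass
of a set that this chain avoids for $n$ steps with probability at least $1/2$.
Entropy and prior mass conditions at level $\epsilon_n$ always give the rate
$\epsilon_n$ in the $\mu$-weighted Hellinger distance if and only if
$b_\mu(n)=O(1/n)$. Slower rates are characterized in the same way. For the
stationary distribution $\rho$, the condition means that the conductance is
positive, and every positive Harris chain satisfies it for some $\mu$
equivalent to $\rho$. With an entropy of bracketing type, nothing is assumed
about the other chains in the model. With ordinary entropy, a local
minorization is enough.
\end{abstract}

\section{Introduction}

A semi-Markov process (SMP) moves between states according to a Markov chain,
its embedded Markov chain (EMC), and stays in each state for a time whose law
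is arbitrary. Such processes are standard in reliability, queueing and survival
analysis \cite{LO}. The state is often an unbounded quantity, such as a
workload. The EMC then need not forget its starting point uniformly, and it may
mix slowly.

For independent observations, posterior concentration rates follow from an
entropy bound and a prior mass bound \cite{GGV}. Ghosal and van der Vaart
\cite{GV} extended this to Markov chains by means of the robust tests of
Birg\'e \cite{B83,B13}. Barbu, Gayraud, Limnios and Votsi \cite{BGLV} treated
SMPs. They assume that, for every kernel $q$ of the model, the transition
kernel $P_q$ of the EMC satisfies
\begin{equation}\label{eq:old}
\frac1k\sum_{u=1}^kP_q^u(x,\cdot)\ge\nu^*
\qquad\text{and}\qquad P_q^l(x,\cdot)\le\eta^*
\qquad\text{for all }x.
\end{equation}
Their Theorem 1 measures entropy in the Hellinger distance weighted by $\eta^*$
and gives a rate in the smaller distance weighted by $\nu^*$.

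Xing \cite{X} removed the stationarity and mixing assumptions of \cite{GV}, but
kept two-sided bounds on all transition densities of the model. Martin and Hong
\cite{MH} work instead with the supremum of the Hellinger distance over the
starting state. Consistency without rates is studied in \cite{TG,AW}. Outside
the Bayesian setting, Sart \cite{S} needs no mixing when the loss is weighted
by the observed path. He passes to a deterministic loss under $\beta$-mixing
and a lower bound on the stationary density. For finite chains, Bensimon,
Kontorovich and Wolfer \cite{BKW} avoid mixing by taking a R\'enyi divergence
rate as the loss. For least squares, Ziemann and Tu \cite{ZT} recover the rates
of independent data under hypercontractivity and a quantitative mixing
condition. We know of no earlier characterization of the chains for which the
general posterior rate theorem is valid.

Theorem \ref{thm} gives such a characterization. It improves
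\cite[Theorem 1]{BGLV} in the following ways, which also apply to ordinary
Markov chains.
\begin{itemize}
\item Condition \eqref{eq:old} is replaced by a hitting condition on the true
EMC, which is necessary as well as sufficient. Every positive Harris EMC is
covered, and the other kernels of the model may be transient.
\item When the true EMC has positive conductance, both the entropy and the loss
can be measured in the distance weighted by its stationary distribution. The
upper bound in \eqref{eq:old} disappears and only a local form of the lower
bound remains. Without the latter, the posterior can be inconsistent.
\item Under the hypotheses of \cite{BGLV} themselves, the same rate holds in
this larger distance.
\end{itemize}

Several ingredients come from earlier work. The passage from tests to posterior
rates is that of \cite{GGV,GV}, and blocking with averaged kernels is due to
Birg\'e. The bounded score in Lemma \ref{lem:path} is that of Baraud and
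Birg\'e \cite{BB}, and its use along a path follows Sart \cite{S}. For
diffusions, van der Meulen, van der Vaart and van Zanten \cite{MVZ} compare a
random and a deterministic distance on an event that is likely under the truth.
That a one-sided comparison suffices is the theme of \cite{M,ZT}. The main new
steps are the passage from hitting probabilities to the exponential bound of
Proposition \ref{prop:occ}, with no logarithmic loss, and the test against
cells of type (b), which restarts Wald's sequential test \cite{W}.

Section \ref{sec:frame} sets up the model. Section \ref{sec:tests} presents the
tests and particular cases of the hitting condition. The posterior rates are in
Section \ref{sec:post}, and the proofs are in Section \ref{sec:proofs}.

\section{Framework and objectives}\label{sec:frame}

\subsection{Semi-Markov processes}

Let $(E,\mathcal E)$ be a countably generated measurable space and $\nu$ a
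$\sigma$-finite measure on $E\times\mathbb R^+$. A \emph{kernel} is a
measurable function $q=q_x(y,t)\ge0$ with $\int q_x\,d\nu=1$ for all $x\in E$.
We suppose that $\nu$ charges two disjoint sets, since otherwise there is only
one kernel.

Under $q$, the successive states $J_0,J_1,\dots$ and sojourn times
$X_1,X_2,\dots$ are such that, given the past, $(J_i,X_i)$ has density
$q_{J_{i-1}}$. With $S_i=X_1+\dots+X_i$, the SMP equals $J_i$ on
$[S_i,S_{i+1})$. We observe $\mathcal H_n=(J_0,J_1,X_1,\dots,J_n,X_n)$ and
write $\cF_n=\sigma(\mathcal H_n)$. Put
\[
P_q(x,A)=\int_{A\times\mathbb R^+}q_x\,d\nu,\qquad
\bar P_q^{(k)}=\frac1k\sum_{u=1}^kP_q^u,\qquad
N_n(f)=\sum_{i=0}^{n-1}f(J_i),
\]
and $N_n(A)=N_n(\one_A)$. The true kernel is $q_0$, and $P=P_{q_0}$. The total
variation distance $\|\cdot\|$ is the supremum over sets. The following
assumption is in force throughout.
\begin{itemize}
\item[\textbf{A1}] $P$ is positive Harris recurrent, with stationary
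distribution $\rho$.
\end{itemize}
Periodicity is allowed, and no moment of the sojourn times is required. By
\cite[Theorems 13.3.4 and 17.1.7]{MT}, for the true chain and all $x$ and $A$,
\begin{equation}\label{eq:erg}
\|\bar P^{(k)}(x,\cdot)-\rho\|\to0,\qquad N_n(A)/n\to\rho(A)\quad\text{a.s.}
\end{equation}
We write $\PP_{x,q}$ for the law of the path started at $x$, and $\PP_q$ for
its law when $J_0\sim\rho$. As in \cite{BGLV}, the true law is the stationary
one, $\PP_0=\PP_{q_0}$.

\subsection{Objectives}

For a measure $\mu$ on $E$ let
\[
h_x^2(q,q')=\frac12\int\bigl(\sqrt{q_x}-\sqrt{q'_x}\bigr)^2d\nu,\qquad
d_\mu^2(q,q')=\int h_x^2(q,q')\,\mu(dx).
\]
A model $\cQ$ is a set of kernels with a $\sigma$-field for which $q_x(y,t)$ is
jointly measurable in $(q,x,y,t)$. A prior $\Pi_n$ on $\cQ$ gives the posterior
\[
\post(dq)\propto\cL_n(q)\,\Pi_n(dq),\qquad
\cL_n(q)=\prod_{i=1}^nq_{J_{i-1}}(J_i,X_i).
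\]
The posterior \emph{concentrates at rate $\delta_n$ in $d_\mu$} if
$\EE_0\post(d_\mu(q_0,q)>M\delta_n)\to0$ for some constant $M$.

A \emph{modulus} is an increasing concave bijection $\omega$ of $[0,\infty)$.
By concavity,
\begin{equation}\label{eq:mod}
\omega(ts)\le t\,\omega(s)\quad\text{and}\quad
\omega^{-1}(ts)\ge t\,\omega^{-1}(s)\qquad(t\ge1,\ s\ge0).
\end{equation}
From now on $\mu$ is a probability measure, $\omega$ is a modulus, and
$\epsilon_n$ denotes a sequence with $\epsilon_n\to0$ and
$n\epsilon_n^2\to\infty$. We ask when entropy and prior mass conditions at
level $\epsilon_n$ guarantee the rate
\[
\delta_n=\sqrt{\omega(\epsilon_n^2)}
\]
in $d_\mu$. The main case is $\omega(s)=s$, where $\delta_n=\epsilon_n$.

\section{Hypotheses testing}\label{sec:tests}

\subsection{Robust tests}

The likelihood does not depend on $q_x$ at states $x$ that the path has not
visited. This leads to the quantity
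\[
b_\mu(n)=\sup\bigl\{\mu(A):\ A\in\mathcal E,\
\PP_0(N_n(A)=0)\ge1/2\bigr\}
\]
and to the following condition on the true EMC.
\begin{itemize}
\item \textbf{H1}: $b_\mu(n)=O(\omega(1/n))$.
\end{itemize}
Although \textbf{H1} concerns only sets and the fixed probability $1/2$, it
implies an exponential bound for all bounded functions, outside a single
exceptional event.

\begin{Proposition}\label{prop:occ}
Under \textbf{H1} there are constants $a,\theta,\gamma>0$ and events
$G_n\in\cF_n$ with $\PP_0(G_n)\to1$ such that the following holds. If $s>0$ and
$f:E\to[0,1]$ is measurable with $\mu(f)\ge a\,\omega(s)$, then $s\le1$ and,
for all $n$,
\[
\PP_0\bigl(G_n\cap\{N_n(f)<\theta ns\}\bigr)\le2e^{-\gamma ns}.
\]
If $\mu=\rho$ and $\omega(s)=s$, one can take $a=1$ and $\theta=2/3$.
\end{Proposition}

We next describe the sets against which $q_0$ can be tested. Fix a set $C$ with
$\rho(C)>0$, integers $k,l\ge1$, a number $\kappa\in(0,1]$ and a measure
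$\eta^*\ge\rho$. Let
\begin{align*}
\mathcal O&=\{q:\ \|\bar P_q^{(k)}(x,\cdot)-\rho\|\le1-\kappa
\text{ for all }x\in C\},\\
\mathcal M&=\{q:\ P_q^l(x,\cdot)\le\eta^*\text{ for all }x\in E\}.
\end{align*}
Membership of $\mathcal O$ is a local condition. For example, let $\lambda$ be
a measure that is not singular to $\rho$. For $k=1$ and a suitable $\kappa$,
$\mathcal O$ contains every $q$ with $P_q(x,\cdot)\ge\lambda$ on $C$, whatever
$q$ does outside $C$.

A \emph{$\delta$-cell} is a set of one of the following types, where $q_1$ is
any kernel and $\xi$ is the constant of Proposition \ref{prop:test}:
\begin{itemize}
\item[(a)] $\{q:\ h_x(q_1,q)\le\Delta(x)\text{ for all }x\}$, where
$\Delta$ is measurable and $\mu(\Delta^2)\le(\delta/12)^2$;
\item[(b)] $\{q\in\mathcal O:\ \omega(d_\rho^2(q_1,q))\le\xi^2\delta^2\}$;
\item[(c)] $\{q\in\mathcal M:\ d_{\eta^*}(q_1,q)\le\delta/12\}$, allowed when
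$\mu=\rho$ and $\omega(s)=s$.
\end{itemize}
Type (a) covers brackets for $d_\mu$ and balls for $\sup_xh_x$, and puts no
condition on the chains $P_q$. Type (b) consists of ordinary $d_\rho$-balls.
Type (c) consists of the balls used in \cite{BGLV}.

\begin{Proposition}\label{prop:test}
Under \textbf{H1} there are constants $\xi,K>0$ and events $\Omega_n$ with
$\PP_0(\Omega_n)\to1$ such that, for every $n$, every $\delta>0$ and every
$\delta$-cell $\mathcal C$, some test $\psi=\psi(\mathcal H_n)$ satisfies
\[
\EE_0[\psi\one_{\Omega_n}]\le3e^{-n\omega^{-1}(K\delta^2)},\qquad
\sup_{q\in\mathcal C:\ d_\mu(q_0,q)>\delta/2}\EE_q[1-\psi]
\le3e^{-n\omega^{-1}(K\delta^2)}.
\]
\end{Proposition}

To combine these tests we bound the local entropy of measurable sets
$\cQ_n\subset\cQ$.
\begin{itemize}
\item \textbf{H2}: There is $c_1>0$ such that, for large $n$ and all
$\delta\ge c_1\delta_n$, the set $\{q\in\cQ_n:d_\mu(q_0,q)\le\delta\}$ is
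covered by at most $e^{c_1n\epsilon_n^2}$ $\delta$-cells, of any types.
\end{itemize}

\begin{cor}\label{cor:test}
Under \textbf{H1} and \textbf{H2}, for every large $M$ there are tests $\psi_n$
such that $\EE_0\psi_n\to0$ and, for large $n$,
\[
\sup_{q\in\cQ_n:\ d_\mu(q_0,q)>M\delta_n}\EE_q[1-\psi_n]
\le3e^{-KM^2n\epsilon_n^2}.
\]
\end{cor}

\subsection{Particular cases}

The conductance and the $\beta$-mixing coefficients of the true EMC are
\[
\Phi=\inf_{0<\rho(A)\le1/2}\frac{\PP_0(J_0\in A,\,J_1\notin A)}{\rho(A)},
\qquad\beta(m)=\int\|P^m(x,\cdot)-\rho\|\,\rho(dx).
\]
We set $\Phi=1$ if there is no such $A$. Reversibility is not assumed.

\begin{Proposition}\label{prop:cases}
\begin{itemize}
\item[(i)] $b_\rho(n)=O(1/n)$ if and only if $\Phi>0$. This holds if $q_0$
satisfies the lower bound in \eqref{eq:old} with $\nu^*\ne0$.
\item[(ii)] $b_\mu(n)=O(1/n)$ if, for some $m\ge1$ and $p>0$,
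$\bar P^{(m)}(x,\cdot)\ge p\mu$ for all $x$ in a set of positive
$\rho$-measure.
\item[(iii)] There is always a probability measure $\mu$ equivalent to $\rho$
with $b_\mu(n)=O(1/n)$.
\item[(iv)] $b_\rho(n)\to0$, and $b_\rho(n)\le4m/n+4\beta(m)$ for all
$m,n\ge1$.
\end{itemize}
\end{Proposition}

In particular, if $\beta(m)=O(m^{-\alpha})$, then \textbf{H1} holds with
$\mu=\rho$ and $\omega(s)=s^{\alpha/(\alpha+1)}$.

\section{Posterior concentration rates}\label{sec:post}

The prior is subject to two conditions.
\begin{itemize}
\item \textbf{H3}: There are $c>0$ and sets $\mathcal U_n$ with
$\Pi_n(\mathcal U_n)\ge e^{-cn\epsilon_n^2}$ and
\[
\sup_{q\in\mathcal U_n}
\PP_0\bigl(\cL_n(q)<e^{-2n\epsilon_n^2}\cL_n(q_0)\bigr)\to0.
\]
\item \textbf{H4}: $\Pi_n(\cQ\setminus\cQ_n)=o(e^{-(c+2)n\epsilon_n^2})$.
\end{itemize}
By Chebyshev's inequality, $\mathcal U_n$ can be the usual Kullback--Leibler
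neighbourhood, on which $\log(\cL_n(q_0)/\cL_n(q))$ has mean and variance at
most $n\epsilon_n^2$. By Markov's inequality, it can also be the set on which
$\EE_0[\cL_n(q_0)/\cL_n(q)]\le e^{n\epsilon_n^2}$.

\begin{Theorem}\label{thm}
Let $q_0$ satisfy \textbf{A1}, let $\mu$ be a probability measure on $E$ and
let $\omega$ be a modulus.
\begin{itemize}
\item[(i)] Suppose that \textbf{H1} holds. For all models, priors and sequences
$\epsilon_n$ satisfying \textbf{H2}--\textbf{H4}, and for $M$ large enough,
\[
\EE_0\post\Bigl(d_\mu(q_0,q)>M\sqrt{\omega(\epsilon_n^2)}\Bigr)
\longrightarrow0.
\]
\item[(ii)] Suppose that \textbf{H1} fails. Then there are a sequence
$\epsilon_n$ and priors $\Pi_n$, uniform on sets $\cQ_n\ni q_0$ of at most two
kernels, for which the upper limit of this expectation is at least $1/4$ for
every $M$. These priors satisfy \textbf{H2}--\textbf{H4} with cells of type
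(a), and $\cQ_n\subset\mathcal O$ for suitable $C,k,\kappa$.
\end{itemize}
\end{Theorem}

Let $N(\epsilon,\cQ_n,d)$ be the number of $d$-balls of radius $\epsilon$
needed to cover $\cQ_n$.

\begin{cor}\label{cor:main}
\begin{itemize}
\item[(i)] Assume \textbf{H3}, \textbf{H4}, $\cQ_n\subset\mathcal O$ and
$\log N(\epsilon_n,\cQ_n,d_\rho)=O(n\epsilon_n^2)$. Then the posterior
concentrates at rate $\epsilon_n$ in $d_\mu$, for a probability measure $\mu$
that is equivalent to $\rho$ and depends only on $P$.
\item[(ii)] Statement (i) holds with $\mu=\rho$, for all choices of
$C,k,\kappa$, if and only if $\Phi>0$.
\item[(iii)] Under the hypotheses of \cite[Theorem 1]{BGLV} with $\nu^*\ne0$,
the posterior concentrates at rate $\epsilon_n$ in $d_\rho$, and
$d_\rho\ge d_{\nu^*}$.
\end{itemize}
\end{cor}

We add a few comments.
\begin{itemize}
\item The statement in \cite{BGLV} prints $n\epsilon_n^2\to0$. We read it as
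$n\epsilon_n^2\to\infty$, which is what its proof uses.

\item The necessity in Theorem \ref{thm} concerns the statement for all priors.
A particular prior may do better.

\item Suppose that $b_\mu(n)\to0$, as is always the case for $\mu=\rho$. The
best modulus then gives
\[
\delta_n^2\asymp\epsilon_n^2+\tilde\omega(\epsilon_n^2),\qquad
\tilde\omega(s)=\sup_{m\ge1}b_\mu(m)\min(1,ms).
\]
Indeed, \textbf{H1} and \eqref{eq:mod} imply $s+\tilde\omega(s)=O(\omega(s))$
on $[0,1]$. Conversely, $s+\inf_{t>0}\tilde\omega(t)(1+s/t)$ is a modulus lying
between $s+\tilde\omega(s)$ and $s+2\tilde\omega(s)$, so it satisfies
\textbf{H1}.

\item Theorem \ref{thm}(i) also holds when the SMP is observed on a time
interval $[0,T_n]$ with $\PP_0(S_n\le T_n)\to1$, provided $\cL_n$ denotes the
likelihood of that observation. In the proof, replace $\psi_n$ by
$\max(\psi_n,\one_{\{S_n>T_n\}})$.
\end{itemize}

The next result shows that $\mathcal O$ cannot be removed from type (b). It
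also shows that the slower rates occur at the usual nonparametric values of
$\epsilon_n$.

\begin{Proposition}\label{prop:sharp}
\begin{itemize}
\item[(i)] There are a kernel $q_0$ whose EMC is i.i.d.\ and priors satisfying
\textbf{H3} and \textbf{H4} with $\epsilon_n^2=2\log n/n$, such that
$N(n^{-1/2},\cQ_n,d_\rho)\le2$ and the posterior is inconsistent in $d_\rho$.
\item[(ii)] For every $\alpha>0$ there is a kernel $q_0$ satisfying \textbf{H1}
with $\mu=\rho$ and $\omega(s)=s^{\alpha/(\alpha+1)}$ that has the following
property. For each $\epsilon_n=n^{-t}$ with $0<t<1/2$, there are $c'>0$ and
priors satisfying \textbf{H2}--\textbf{H4} such that
$\EE_0\post(d_\rho(q_0,q)\ge c'\delta_n)\ge1/4$ for large $n$.
\end{itemize}
\end{Proposition}

\noindent\textsc{Example.} Let $E=\mathbb R$,
$F(x)=\frac12+\frac1\pi\arctan x$ and
\[
J_{i+1}=J_i+u(F(J_i))+Z_{i+1},\qquad \log X_{i+1}=v(F(J_i))+Z'_{i+1},
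\]
with independent standard normal errors and continuous $u,v$ on $[0,1]$. The
drift is bounded, so letting $x\to\infty$ in \eqref{eq:old} forces $\nu^*=0$.
Suppose that $u_0,v_0\in C^\alpha[0,1]$ and that \textbf{A1} holds. Give $u$
and $v$ independent modified Riemann--Liouville priors of order $\alpha$, as in
\cite[Theorem 4.3]{VZ}. Then the posterior concentrates at rate
$n^{-\alpha/(2\alpha+1)}$ in $d_\mu$, for $\mu$ uniform on any compact
interval. No mixing rate is needed.

Indeed, \textbf{H1} holds with $\omega(s)=s$ by Proposition
\ref{prop:cases}(ii). Let $\bar\epsilon_n$ be a large multiple of
$n^{-\alpha/(2\alpha+1)}$. By \cite[Theorems 2.1 and 4.3]{VZ}, each of the two
priors gives mass at least $e^{-n\bar\epsilon_n^2}$ to the uniform
$2\bar\epsilon_n$-ball around the true function. It also gives mass at least
$1-e^{-19n\bar\epsilon_n^2}$ to a set of uniform $3\bar\epsilon_n$-entropy
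$O(n\bar\epsilon_n^2)$. With $D=\|u-u'\|_\infty^2+\|v-v'\|_\infty^2$, we have
$h_x^2(q,q')\le D/8$ and $\int q_x^2/q'_x\,d\nu\le e^{D}$. Hence
\textbf{H2}--\textbf{H4} hold with cells of type (a),
$\epsilon_n^2=8\bar\epsilon_n^2$ and $c=1/4$.

\section{Proofs}\label{sec:proofs}

One construction is used several times. For $B\in\mathcal E$ and an integer
$L\ge1$, the \emph{$(B,L)$-blocks} start at the stopping times
\[
\sigma_1=\inf\{i\ge0:J_i\in B\},\qquad
\sigma_{j+1}=\inf\{i\ge\sigma_j+L:J_i\in B\}.
\]
Every visit to $B$ falls in one of the intervals $[\sigma_j,\sigma_j+L)$.
Therefore
\begin{equation}\label{eq:block}
N_n(B)\ge rL\quad\Longrightarrow\quad\sigma_r+L\le n.
\end{equation}
Let $U_j\in[0,1]$ be $\cF_{\sigma_j+L}$-measurable with
$\EE[U_j\mid\cF_{\sigma_j}]\ge p$. The Hoeffding--Azuma inequality gives
\begin{equation}\label{eq:hoeff}
\PP\bigl(U_1+\dots+U_r\le r(p-t)\bigr)\le e^{-2rt^2}\qquad(t>0).
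\end{equation}

\subsection{Proof of Proposition \ref{prop:occ}}

Choose $c_0$ such that $c_0\omega(1)\ge1$ and $b_\mu(n)\le c_0\omega(1/n)$ for
all $n$. Let $a=4c_0$ and $\mu(f)\ge a\omega(s)$. Then $s<1$, because
$\mu(f)\le1$. The claimed bound is trivial when $\gamma ns\le\log2$. By taking
$\gamma$ small, we may thus assume that $ns$ exceeds any fixed constant.

\medskip\noindent\textbf{Step 1: from sets to functions.}
Let $m=\lceil1/s\rceil$. We show that
\begin{equation}\label{eq:half}
\EE_0[1\wedge N_m(f)]\ge1/2.
\end{equation}
Put $w=c_0\omega(1/m)$. Then $\mu(f)\ge4w$, and $mw\ge1$ by \eqref{eq:mod}. For
$t\in(0,1)$ let
\[
A_t=\{f>t\},\qquad r_t=\max\bigl(0,\lceil\mu(A_t)/(2w)\rceil-1\bigr)\le m/2.
\]
If $r_t\ge1$, the integer $\ell=\lfloor m/r_t\rfloor$ is at least $m/(2r_t)$,
so
\[
b_\mu(\ell)\le c_0\omega(2r_t/m)\le2r_tw<\mu(A_t).
\]
By stationarity, each of $r_t$ disjoint windows of length $\ell$ in $[0,m)$
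contains a visit to $A_t$ with probability greater than $1/2$. Hence
$\EE_0[N_m(A_t)\wedge r_t]\ge r_t/2$, and this is also true when $r_t=0$. Set
\[
R=\int_0^1r_t\,dt,\qquad Y=\int_0^1\bigl(N_m(A_t)\wedge r_t\bigr)\,dt.
\]
Then $R\ge\mu(f)/(2w)-1\ge1$, $Y\le R\wedge N_m(f)$ and $\EE_0Y\ge R/2$. Thus
$Y/R\le1\wedge N_m(f)$, which proves \eqref{eq:half}.

\medskip\noindent\textbf{Step 2: the exponential bound.}
By \eqref{eq:erg} there is $k_0$ such that
\begin{equation}\label{eq:C0}
C_0=\{x:\|\bar P^{(k_0)}(x,\cdot)-\rho\|\le1/20\}
\end{equation}
has $\rho(C_0)>19/20$. The events $G_n=\{N_n(C_0)\ge19n/20\}$ do not depend on
$f$, and $\PP_0(G_n)\to1$.

Suppose that $\EE_0[1\wedge(N_m(f)/z)]\ge p$ for some $m,z,p$. Take the
$(C_0,L)$-blocks with $L=m+k_0$, and let
$U_j=1\wedge z^{-1}\sum_{i=\sigma_j}^{\sigma_j+L-1}f(J_i)$. The block contains
the windows $[\sigma_j+u,\sigma_j+u+m)$ for $u=1,\dots,k_0$. Averaging over $u$
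and using the strong Markov property, we get
\[
\EE_0[U_j\mid\cF_{\sigma_j}]\ge
\int\bar P^{(k_0)}(J_{\sigma_j},dy)\,\EE_{y,q_0}[1\wedge(N_m(f)/z)]
\ge p-\frac1{20}.
\]
With $r=\lfloor19n/(20L)\rfloor$, \eqref{eq:block} and \eqref{eq:hoeff} give
\begin{equation}\label{eq:boost}
\PP_0\bigl(G_n\cap\{N_n(f)<zr(p-1/10)\}\bigr)\le e^{-r/200}.
\end{equation}
By Step 1 we may take $m=\lceil1/s\rceil$, $z=1$ and $p=1/2$. Then
$L\le(k_0+2)/s$, so $r\ge ns/(2(k_0+2))$ for large $ns$. This proves the first
assertion with $\theta=1/(5(k_0+2))$.

\medskip\noindent\textbf{Step 3: the case $\mu=\rho$, $\omega(s)=s$.}
In Section \ref{sub:cases} we show, using only the first assertion, that in
this case there is $V<\infty$ with
\begin{equation}\label{eq:var}
\mathrm{Var}_0\,N_m(f)\le Vm\rho(f)\qquad
\text{for all }m\text{ and all }f:E\to[0,1].
\end{equation}
Let $\rho(f)\ge s$. After scaling $f$ down we may assume that $\rho(f)=s$. Fix
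$z\ge18(k_0+1)$ with $\sqrt{V(z+1)}\le z/10$, and let $m=\lceil z/s\rceil$. The
mean of $N_m(f)$ lies in $[z,z+1]$, so $\EE_0(z-N_m(f))_+\le z/10$. Hence
\eqref{eq:boost} applies with $p=9/10$. Now $L\le19z/(18s)$, so
$r\ge0.9\,ns/z-1$. For $ns\ge15z$ we obtain
$zr(p-1/10)\ge0.72\,ns-0.8z\ge2ns/3$. \qed

\subsection{Proof of Proposition \ref{prop:test}}

Let $\Omega_n=G_n\cap\{N_n(C)\ge n\rho(C)/2\}$. We may assume that
$\mathcal C$ contains a kernel $q'$ with $d_\mu(q_0,q')>\delta/2$, since
otherwise $\psi=0$ will do. By \eqref{eq:mod}, it suffices to bound both errors
by $3e^{-\gamma'ns}$ with $s=\omega^{-1}(a'\delta^2)$, for some constants
$a',\gamma'>0$. Types (a) and (c) rest on the following lemma, proved in
Section \ref{sub:lem}.

\begin{Lemma}\label{lem:path}
Let $q_1$ be a kernel, $W\in\mathcal E$ and $v>0$. Put
$f(x)=\one_W(x)h_x^2(q_0,q_1)$ and $g_q(x)=\one_W(x)h_x^2(q_1,q)$. There is a
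test $\psi\in\{0,1\}$, equal to $1$ on $\{N_n(f)<v\}$, such that for every
kernel $q$
\[
\PP_0(\psi=1,\ N_n(f)\ge v)\le e^{-v/128},\qquad
\PP_q(\psi=0,\ 16N_n(g_q)\le N_n(f))\le e^{-v/128}.
\]
\end{Lemma}

\subsubsection*{Cells of type (a)}

Since $d_\mu(q_1,q')\le\delta/12$, we have $d_\mu(q_0,q_1)\ge5\delta/12$. Take
$W=\{x:4\Delta(x)\le h_x(q_0,q_1)\}$. Then
\[
\mu(f)\ge d_\mu^2(q_0,q_1)-16\mu(\Delta^2)\ge\delta^2/16.
\]
Let $s=\omega^{-1}(\delta^2/(16a))$ and $v=\theta ns$. By Lemma \ref{lem:path}
and Proposition \ref{prop:occ}, the type I error on $\Omega_n$ is at most
$e^{-v/128}+2e^{-\gamma ns}$. For $q\in\mathcal C$ we have $16g_q\le f$
everywhere, so the type II error is at most $e^{-v/128}$.

\subsubsection*{Cells of type (b)}

Move the centre to $q'$, and call this kernel $q_1$. By the triangle inequality
and \eqref{eq:mod}, $\omega(d_\rho^2(q_1,q))\le4\xi^2\delta^2$ on $\mathcal C$.
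Fix $q\in\mathcal C$ and put
\[
f(x)=h_x^2(q_0,q_1),\qquad g(x)=h_x^2(q_1,q),\qquad
s=\omega^{-1}(\delta^2/(4a)).
\]
Then $\mu(f)\ge a\omega(s)$ and $s\le1$. We require $16a\xi^2\le1$, so that
\eqref{eq:mod} gives $\rho(g)\le16a\xi^2s$.

Let $R_i=\cL_i(q_1)/\cL_i(q_0)$, with $R_0=1$ and $R_i=\infty$ if
$\cL_i(q_0)=0$. Let $\Lambda=4k/\kappa$ and $\tau=\inf\{i:R_i>\Lambda\}$. Under
$q_0$ the process $R$ is a nonnegative supermartingale, so
\begin{equation}\label{eq:ville}
\PP_{x,q_0}(\tau<\infty)\le1/\Lambda\qquad\text{for all }x.
\end{equation}

\noindent\textbf{Step 1: the power from the initial law $\rho$.}
We show that constants $z$ and $\xi$ can be chosen so that, with
$m=\lceil z/s\rceil$,
\begin{equation}\label{eq:power}
\PP_q(\tau>m)\le\kappa/4.
\end{equation}
Let $\zeta=\kappa^2/512$ and
$\sigma=\tau\wedge m\wedge\inf\{i\ge0:N_{i+1}(g)>\zeta\}$. This is a stopping
time, and $N_\sigma(g)\le\zeta$. Hence $\prod_{j<\sigma}(1-g(J_j))\ge1-\zeta$.
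Under $\PP_{q_1}$ the process
\[
\sqrt{\cL_i(q)/\cL_i(q_1)}\;\prod_{j<i}(1-g(J_j))^{-1},
\]
stopped at $\sigma$, is a martingale of mean one. So the restrictions of
$\PP_q$ and $\PP_{q_1}$ to $\cF_\sigma$ have Hellinger affinity at least
$1-\zeta$, and total variation distance at most $\sqrt{2\zeta}=\kappa/16$.
Since $\{\tau>m\}\subset\{\sigma<\tau\}\in\cF_\sigma$,
\[
\PP_q(\tau>m)\le\frac\kappa{16}+\PP_{q_1}(\sigma<\tau)
=\frac\kappa{16}+\EE_0[R_\sigma\one_{\{\sigma<\tau\}}].
\]
The equality holds because $R_\sigma\le\Lambda<\infty$ on $\{\sigma<\tau\}$. On
that event, either $N_m(g)>\zeta$ or $\sigma=m$. The last expectation is
therefore at most
\[
\Lambda\PP_0(N_m(g)>\zeta)+\Lambda\PP_0(N_m(f)<\theta ms)
+\sqrt\Lambda\,\EE_0\bigl[\sqrt{R_m}\,\one_{\{N_m(f)\ge\theta ms\}}\bigr].
\]
Only the true law appears here. We apply Markov's inequality to the first term
and Proposition \ref{prop:occ} to the second. For the third,
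$\EE_0[\sqrt{R_m}\,e^{N_m(f)}]\le1$ because $(1-f)e^f\le1$. As
$z\le ms\le z+1$ and $m\ge z$, the sum is at most
\[
\frac{16\Lambda a\xi^2(z+1)}\zeta
+\Lambda\Bigl(\sup_{j\ge z}\PP_0(G_j^c)+2e^{-\gamma z}\Bigr)
+\sqrt\Lambda\,e^{-\theta z}.
\]
Choose $z$ so that each of the last two terms is at most $\kappa/16$, and then
$\xi$ so that the first is too. This proves \eqref{eq:power}.

\medskip\noindent\textbf{Step 2: restarting.}
Take the $(C,L)$-blocks with $L=m+k$. Set $U_j=1$ if, for some
$u\in\{1,\dots,k\}$, the path restarted at time $\sigma_j+u$ has $\tau\le m$.
Set $U_j=1$ also if $\sigma_j=\infty$, and $U_j=0$ otherwise. Under $\PP_0$ all
$\sigma_j$ are finite, and \eqref{eq:ville} gives
$\EE_0[U_j\mid\cF_{\sigma_j}]\le k/\Lambda=\kappa/4$. Since $q\in\mathcal O$,
on $\{\sigma_j<\infty\}$ we have
\[
\EE_q[U_j\mid\cF_{\sigma_j}]\ge
\int\bar P_q^{(k)}(J_{\sigma_j},dy)\,\PP_{y,q}(\tau\le m)
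\ge\PP_q(\tau\le m)-(1-\kappa)\ge\frac{3\kappa}4.
\]
Let $r=\lfloor n\rho(C)/(2L)\rfloor$. Put $\psi=0$ if $N_n(C)\ge n\rho(C)/2$
and $U_1+\dots+U_r<\kappa r/2$, and put $\psi=1$ otherwise. This test does not
depend on $q$, and it is a function of $\mathcal H_n$ by \eqref{eq:block}.
Apply \eqref{eq:hoeff} to $1-U_j$ under $\PP_0$ and to $U_j$ under $\PP_q$. The
type I error on $\Omega_n$ and the type II error are both at most
$e^{-\kappa^2r/8}$. Finally, $r\ge ns\rho(C)/(2(z+1+k))-1$.

\subsubsection*{Cells of type (c)}

As $\rho\le\eta^*$, we again have $d_\rho(q_0,q_1)\ge5\delta/12$. Put
$s=\delta^2/144$ and apply Lemma \ref{lem:path} with $W=E$ and $v=50ns/3$.
Since $\rho(f)\ge25s$, the last assertion of Proposition \ref{prop:occ} bounds
the type I error on $\Omega_n$ by $e^{-v/128}+2e^{-25\gamma ns}$. For
$q\in\mathcal C$, the type II error is at most
$e^{-v/128}+\PP_q(N_n(g_q)>25ns/24)$.

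For $0<\lambda\le1$ and $i\ge l$,
\[
\EE_q[e^{\lambda g_q(J_i)}\mid\cF_{i-l}]\le1+(e^\lambda-1)\eta^*(g_q)
\le e^{(\lambda+\lambda^2)s}.
\]
Split $N_n(g_q)$ into the $l$ residue classes of $i$ modulo $l$. Each class has
a first term, which is at most $1$, and at most $n/l$ further terms. By
convexity of the exponential,
$\EE_qe^{\lambda N_n(g_q)/l}\le\exp(\lambda+(\lambda+\lambda^2)ns/l)$. Taking
$\lambda=1/48$ gives
$\PP_q(N_n(g_q)>25ns/24)\le2e^{-ns/(2304\,l)}$. \qed

\subsection{Proof of Lemma \ref{lem:path}}\label{sub:lem}

We drop the index $x$ and write $g=g_q$. Let
$\phi=(\sqrt{q_1}-\sqrt{q_0})/(\sqrt{q_1}+\sqrt{q_0})$ for $x\in W$, with
$0/0=0$, and let $\phi=0$ for $x\notin W$. Then $|\phi|\le1$ and
\[
\int\phi\,(q_1-q_0)\,d\nu=2f,\qquad\int\phi^2q_0\,d\nu\le2f,\qquad
\int\phi^2q_1\,d\nu\le2f.
\]
With $y=\sqrt q-\sqrt{q_1}$ we have $q-q_1=2y\sqrt{q_1}+y^2$ and
$q\le2q_1+2y^2$. The Cauchy--Schwarz inequality gives
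$|\int\phi\,(q-q_1)\,d\nu|\le4\sqrt{fg}+2g\le f+6g$. Therefore
\[
\int\phi\,(q-q_0)\,d\nu\ge f-6g,\qquad\int\phi^2q\,d\nu\le4f+4g.
\]
Let $\bar\phi(x)=\int\phi_x\,q_{0,x}\,d\nu$ and
$T=\sum_{i=1}^n\phi_{J_{i-1}}(J_i,X_i)-N_n(\bar\phi)$. We use
$e^u\le1+u+u^2$ for $|u|\le1$ and condition successively. For
$0<\lambda\le1$ this yields
\begin{gather*}
\EE_0\exp\bigl(\lambda T-2\lambda^2N_n(f)\bigr)\le1,\\
\EE_q\exp\bigl(-\lambda T+\lambda N_n(f-6g)-4\lambda^2N_n(f+g)\bigr)\le1.
\end{gather*}
Set $\psi=1$ if and only if $T>N_n(f)/4$ or $N_n(f)<v$. For $\lambda=1/16$, the
first exponent is at least $N_n(f)/128$ when $T>N_n(f)/4$. For $\lambda=1/20$,
the second is at least $13N_n(f)/1600\ge N_n(f)/128$ when $T\le N_n(f)/4$ and
$16N_n(g)\le N_n(f)$. Markov's inequality gives both bounds. \qed

\subsection{Proof of Corollary \ref{cor:test}}

Let $M\ge c_1$ and $KM^2\ge\max(1,c_1)$. For $j\ge1$ and $\delta=2^jM\delta_n$,
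take the cover given by \textbf{H2} and one test from Proposition
\ref{prop:test} for each cell. Let $\psi_n$ be the supremum of all these tests.
By \eqref{eq:mod}, $\omega^{-1}(K\delta^2)\ge4^jKM^2\epsilon_n^2$. The event
$\Omega_n$ is common to all cells, so
\[
\EE_0\psi_n\le\PP_0(\Omega_n^c)
+3\sum_{j\ge1}e^{(c_1-4^jKM^2)n\epsilon_n^2}\longrightarrow0.
\]
If $q\in\cQ_n$ and $d_\mu(q_0,q)>M\delta_n$, then
$\delta/2<d_\mu(q_0,q)\le\delta$ for one of these values of $\delta$. The test
of a $\delta$-cell containing $q$ gives the second bound. \qed

\subsection{Proof of Proposition \ref{prop:cases}}\label{sub:cases}

(i) Write $\varphi(A)=\PP_0(J_0\in A,J_1\notin A)$. By stationarity,
$\varphi(A)=\varphi(A^c)$. Suppose that $b_\rho(n)=O(1/n)$ and $\Phi=0$. Take
sets with $0<\rho(A_j)\le1/2$ and $\varphi(A_j)/\rho(A_j)\to0$. By
\eqref{eq:erg}, $\varphi(A_j)>0$. For $n_j=\lfloor1/(4\varphi(A_j))\rfloor$ we
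have $n_j\rho(A_j)\to\infty$ and
\[
\PP_0(N_{n_j}(A_j)>0)\le\rho(A_j)+n_j\varphi(A_j)\le3/4.
\]
But the first assertion of Proposition \ref{prop:occ}, with $f=\one_{A_j}$ and
$s=\rho(A_j)/a$, shows that this probability tends to one. Hence
$b_\rho(n)=O(1/n)$ implies $\Phi>0$.

Now let $\Phi>0$. The link between conductance and variances is known; see
\cite{C} for nonreversible chains. Let $P^*$ be the time reversal of $P$. The
reversible kernel $(P+P^*)/2$ also has conductance $\Phi$. Cheeger's inequality
\cite{LS} thus gives $\langle u,(I-P)u\rangle\ge\lambda\|u\|_2^2$ for centred
$u\in L^2(\rho)$, with $\lambda=\Phi^2/8$. By the Lax--Milgram lemma, for
$f:E\to[0,1]$ the equation $u-Pu=f-\rho(f)$ has a solution with
$\|u\|_2^2\le\rho(f)/\lambda^2$. Then
\[
N_m(f)-m\rho(f)=\sum_{i=1}^m\bigl(u(J_i)-Pu(J_{i-1})\bigr)+u(J_0)-u(J_m).
\]
The sum is a martingale, so the right side has $L^2$ norm at most
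$(\sqrt m+2)\|u\|_2$. This proves \eqref{eq:var} with $V=9/\lambda^2$. By
Chebyshev's inequality, $\PP_0(N_n(A)=0)\le V/(n\rho(A))$, so
$b_\rho(n)\le2V/n$.

Finally, let $\bar P^{(k)}(x,\cdot)\ge\nu^*$ for all $x$, and let
$\rho(A)\le1/2$. Then
$k\varphi(A)\ge\int_A\bar P^{(k)}(x,A^c)\rho(dx)\ge\rho(A)\nu^*(A^c)$. In the
same way, $k\varphi(A)=k\varphi(A^c)\ge\rho(A)\nu^*(A)$. Hence
$\Phi\ge\nu^*(E)/(2k)$.

\medskip
(ii) Call the set $B$ and take the $(B,m+1)$-blocks. Given the past, each block
contains a visit to $A$ with probability at least $p\mu(A)$. With
$r=\lfloor n\rho(B)/(2m+2)\rfloor$, \eqref{eq:block} gives
\[
\PP_0(N_n(A)=0)\le\PP_0(N_n(B)<n\rho(B)/2)+e^{-rp\mu(A)}.
\]
For large $n$ the first term is below $1/4$, so $b_\mu(n)\le(\log4)/(pr)$.

\medskip
(iii) By the existence of small sets \cite[Theorem 5.2.2]{MT}, there are $m$,
$p>0$ and a probability measure $\mu_0$ such that $P^m(x,\cdot)\ge p\mu_0$ on a
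set of positive $\rho$-measure. Each $\mu_j=\mu_0P^j$ satisfies (ii), so
$b_{\mu_j}(n)\le D_j/n$ for all $n$, with $D_j\ge1$. Let
$\mu=\sum_jw_j\mu_j$, where the weights $w_j$ sum to one and are proportional
to $2^{-j}/D_j$. Then $b_\mu(n)\le\sum_jw_jb_{\mu_j}(n)=O(1/n)$. The invariance
of $\rho$ gives $\mu_j\ll\rho$. Conversely, if $\mu_j(A)=0$ for all $j$, then
$\rho(A)=0$ by \eqref{eq:erg}.

\medskip
(iv) The first claim follows from (iii), since $\rho\ll\mu$. For the second we
may assume $m<n$. Let $r=\lfloor(n-1)/m\rfloor\ge n/(2m)$ and
$\Sigma=\sum_{j=0}^{r-1}P^m(J_{jm},A)$. Since $(1-t)e^t\le1$, successive
conditioning gives $\EE_0[e^\Sigma\prod_{j=1}^r\one_{A^c}(J_{jm})]\le1$. Hence
$\PP_0(N_n(A)=0,\Sigma>2)\le e^{-2}<1/4$. Also
$\EE_0|\Sigma-r\rho(A)|\le r\beta(m)$, so
$\PP_0(\Sigma<r\rho(A)-4r\beta(m))\le1/4$. If $\PP_0(N_n(A)=0)\ge1/2$, these
two bounds force $r\rho(A)-4r\beta(m)\le2$. \qed

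\subsection{Proof of Theorem \ref{thm}}

\subsubsection*{Sufficiency}

Let $\alpha_n$ be the supremum in \textbf{H3}. By Fubini's theorem and Markov's
inequality, with probability at least $1-2\alpha_n$ the bound
$\cL_n(q)\ge e^{-2n\epsilon_n^2}\cL_n(q_0)$ holds on at least half of the prior
mass of $\mathcal U_n$. On that event,
\[
\int\frac{\cL_n(q)}{\cL_n(q_0)}\,\Pi_n(dq)\ge\frac12e^{-(c+2)n\epsilon_n^2}.
\]
For the test of Corollary \ref{cor:test} and every $q$, we have
$\EE_0[(1-\psi_n)\cL_n(q)/\cL_n(q_0)]\le\EE_q[1-\psi_n]$. Therefore
$\EE_0\post(d_\mu(q_0,q)>M\delta_n)$ is at most
\[
\EE_0\psi_n+2\alpha_n+2e^{(c+2)n\epsilon_n^2}
\bigl(3e^{-KM^2n\epsilon_n^2}+\Pi_n(\cQ\setminus\cQ_n)\bigr).
\]
By \textbf{H4}, this tends to zero once $M$ is so large that Corollary
\ref{cor:test} applies and $KM^2>c+2$.

\subsubsection*{Necessity}

Fix two disjoint sets of finite positive $\nu$-measure. For each $x$, let $u_x$
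be the uniform density on the first of them whose $q_{0,x}$-probability is at
most $1/2$. For $A\in\mathcal E$ define
\begin{equation}\label{eq:pert}
q^A_x=\tfrac12(q_{0,x}+u_x)\quad(x\in A),\qquad
q^A_x=q_{0,x}\quad(x\notin A).
\end{equation}
For $x\in A$, the total variation distance between $q^A_x$ and $q_{0,x}$ is at
least $1/4$ and at most $\sqrt2\,h_x(q_0,q^A)$. Hence
$d_\mu^2(q_0,q^A)\ge\mu(A)/32$. Also $P_{q^A}\ge P/2$. With $C_0$ as in
\eqref{eq:C0}, all $q^A$ therefore belong to $\mathcal O$ for $C=C_0$, $k=k_0$
and $\kappa=2^{-k_0-1}$.

If \textbf{H1} fails, then $t_n=b_\mu(n)/\omega(1/n)$ tends to infinity along
an infinite set $I$ of integers, on which we may assume $t_n\ge1$. For
$n\in I$, choose $A_n$ with $\mu(A_n)\ge b_\mu(n)/2$ and
$\PP_0(N_n(A_n)=0)\ge1/2$, and put $n\epsilon_n^2=\sqrt{t_n}$. For $n\notin I$,
put $A_n=\emptyset$ and $n\epsilon_n^2=\sqrt n$. Since $t_n\le n/\omega(1)$, we
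have $\epsilon_n\to0$.

Let $\Pi_n$ be uniform on $\cQ_n=\{q_0,q^{A_n}\}$. Every kernel lies in a cell
of type (a) with $\Delta=0$, so \textbf{H2}--\textbf{H4} hold with
$\mathcal U_n=\{q_0\}$. For $n\in I$, \eqref{eq:mod} gives
\[
\omega(\epsilon_n^2)\le\sqrt{t_n}\,\omega(1/n)=\frac{b_\mu(n)}{\sqrt{t_n}}
\le\frac{64}{\sqrt{t_n}}\,d_\mu^2(q_0,q^{A_n}).
\]
On $\{N_n(A_n)=0\}$ the two likelihoods agree, so $q^{A_n}$ has posterior mass
$1/2$. For every $M$, the expectation in the theorem is thus at least $1/4$ for
all large $n\in I$. \qed

\subsection{Proof of Corollary \ref{cor:main}}

Take $\omega(s)=s$. Under the hypotheses of (i), \textbf{H2} holds with cells
of type (b). So (i) and (ii) follow from Theorem \ref{thm} and Proposition
\ref{prop:cases}(i) and (iii).

For (iii), the lower bound in \eqref{eq:old} implies \textbf{A1}. It also
implies \textbf{H1} for $\mu=\rho$, by Proposition \ref{prop:cases}(i).
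Integrating \eqref{eq:old} for $q_0$ against $\rho$ gives
$\nu^*\le\rho\le\eta^*$. The entropy hypothesis of \cite{BGLV} is
\[
\log N\bigl(\xi_0\delta,\{q\in\cQ_n:d_{\nu^*}(q_0,q)\le\delta\},d_{\eta^*}\bigr)
\le n\epsilon_n^2\qquad(\delta>\epsilon_n),
\]
where $\xi_0$ is the constant of their Proposition 2. Their construction
requires, for some $\lambda\in(0,1/4)$,
\[
\xi_0^2<\frac{\lambda(1-3\lambda)}{8(1-\lambda)^2}\Bigl(1-\frac{\pi^2}{16}\Bigr)
\le\frac1{64}\Bigl(1-\frac{\pi^2}{16}\Bigr)<\frac1{144}.
\]
A $d_\rho$-ball lies in the $d_{\nu^*}$-ball of the same centre and radius, so
\textbf{H2} holds with cells of type (c).

They also assume prior mass $e^{-cn\epsilon_n^2}$ for a Kullback--Leibler
neighbourhood whose likelihood ratio includes the density of the initial state.
The ratio of initial densities exceeds $e^{n\epsilon_n^2/2}$ with
$\PP_0$-probability at most $e^{-n\epsilon_n^2/2}$. By Chebyshev's inequality,
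the supremum in \textbf{H3} is then at most
$4/(n\epsilon_n^2)+e^{-n\epsilon_n^2/2}$. Their last hypothesis,
$\Pi_n(\cQ\setminus\cQ_n)\le e^{-2(c+1)n\epsilon_n^2}$, implies \textbf{H4}.
\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

(i) Let $E=[0,1)$, let $\nu$ be Lebesgue measure, and let
$q_{0,x}(y,t)=e^{-t}$ and $q_{1,x}(y,t)=2e^{-2t}$. Divide $E$ into $n^3$ equal
intervals, and each of these into $n$ equal parts. Let $A$ be the union of one
part from each interval, chosen uniformly and independently. Then
$\rho(A)=1/n$. Define
\[
\tilde q^A_x(y,t)=n\one_A(y)e^{-t}\quad(x\in A),\qquad
\tilde q^A_x=q_{1,x}\quad(x\notin A).
\]
The prior gives mass $n^{-2}=e^{-n\epsilon_n^2}$ to $q_0$ and the remaining
mass to the law of $\tilde q^A$. Let $\cQ_n$ be its support. Then \textbf{H3}
and \textbf{H4} hold, and $d_\rho^2(q_1,\tilde q^A)\le1/n$ gives the covering
bound.

With probability tending to one, $J_0,\dots,J_n$ fall in distinct intervals.
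They then all belong to $A$ with probability $n^{-n-1}$ over the choice of $A$,
and in that case $\cL_n(\tilde q^A)/\cL_n(q_0)=n^n$. The posterior mass of
$q_0$ is therefore at most $n^{-2}/((1-n^{-2})n^{-1})$, which tends to zero.
All other kernels of $\cQ_n$ are at distance at least
$d_\rho(q_0,q_1)-n^{-1/2}$ from $q_0$.

\medskip
(ii) Let $E$ be the set of finite binary words, with $|x|$ the length of $x$.
From the empty word, the EMC draws a length $j\ge0$ with probability
$p_j\propto(j+1)^{-\alpha-2}$ and jumps to a uniform word of that length. A
nonempty word loses its last letter. The sojourn times are independent standard
exponentials. The cycles between visits to the empty word have finite mean
length $\bar m$, and $\rho(|x|\ge m)\asymp m^{-\alpha}$.

Let $\pi(A)$ be the probability that a cycle visits $A$. A cycle contains at
most $m$ words of length below $m$, so $\rho(A)\le\rho(|x|\ge m)+m\pi(A)$. With
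probability tending to one, the first $n$ steps contain at least $n/(2\bar m)$
complete cycles, and the cycles are independent. Hence $\pi(A)=O(1/n)$,
uniformly over the sets with $\PP_0(N_n(A)=0)\ge1/2$. Choosing
$m\asymp n^{1/(\alpha+1)}$ proves \textbf{H1}.

Now let $d=\lfloor\log_2(n\epsilon_n^2)\rfloor$ and
$m=\lceil D\epsilon_n^{-2/(\alpha+1)}\rceil$ for a constant $D$, so that
$m\ge d$ for large $n$. For $w\in\{0,1\}^d$, let $A_w$ be the set of words of
length at least $m$ that begin with $w$. These sets have equal $\rho$-measure,
and they can be entered only from the empty word. If $D$ and then $n$ are
large,
\[
\PP_0(N_n(A_w)>0)\le\rho(A_w)+n2^{-d}\sum_{j\ge m}p_j\le1/4.
\]
By Markov's inequality, with probability at least $1/2$, at least half of the
$A_w$ are unvisited.

Let $\Pi_n$ be uniform on the set $\cQ_n$ of kernels $q^A$ in \eqref{eq:pert},
where $A$ runs over the unions of sets $A_w$. There are at most
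$2^{n\epsilon_n^2}$ of them and $q_0$ is one, so \textbf{H2}--\textbf{H4} hold.
The likelihood does not depend on which unvisited sets are included in $A$.
Under the posterior, each of them is therefore included independently with
probability $1/2$. On the event above, it follows that with posterior
probability at least $1/2$ the set $A$ contains at least a quarter of all the
$A_w$. In that case
\[
d_\rho^2(q_0,q^A)\ge\rho(|x|\ge m)/128
\asymp\epsilon_n^{2\alpha/(\alpha+1)}=\delta_n^2,
\]
which proves the claim. \qed

\end{document}
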